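# Sample-Size Thresholds for Nonconvex Self-Dictionary Mixed-Norm Optimization With a Finite Inner Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of the pure columns of a simplex-structured matrix by self-dictionary $l_q/l_p$ minimization. Fu and Ma proved that, for $q=\infty$, this approach is robust to noise for any number $L$ of samples, with bounds that favor the nonconvex choice $p<1$. We determine how far such a guarantee extends to $1<q<\infty$. For $0<p<1$ and an affinely independent basis, it extends at small noise whenever $L<(1+p^{-1/(1-p)})^q$. For fixed $p$, this limit is tight in the worst case up to a factor polynomial in $q$: beyond that, there are noiseless instances on which every global minimizer ranks a wrong sample first by row norm. We also analyze noiseless data with symmetric Dirichlet($\beta$) coefficients as the rank grows. If $\beta\le1$, recovery succeeds with high probability at every sample size. If $\beta>1$, it succeeds below an explicit sample size, polynomial in the rank, and fails above it.**

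***Index Terms*—Matrix factorization, nonconvex mixed norm, phase transition, self-dictionary sparse optimization.**

## I. Introduction

Hyperspectral unmixing and separable nonnegative matrix factorization share a data model in which every sample is a mixture of $N\ge2$ basis vectors [1], [2]:

$$\mathbf x_\ell\approx\mathbf A\mathbf s_\ell,\qquad \mathbf s_\ell\ge\mathbf 0,\quad \mathbf 1^T\mathbf s_\ell=1,\qquad \ell=1,\dots,L. \tag{1}$$

The basis $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]$ can be found among the samples under the pure-pixel assumption:

(A1) There is an index set $\Lambda=\{\ell_1,\dots,\ell_N\}$ with $\mathbf s_{\ell_n}=\mathbf e_n$ for every $n$.

The self-dictionary multiple measurement vectors (SD-MMV) approach looks for $\Lambda$ by writing the data matrix as $\mathbf X\approx\mathbf X\mathbf C$ with a row-sparse $\mathbf C$. Row sparsity is promoted by summing the $p$th powers of the $l_q$ norms of the rows. The convex case $p=1$ has been used with $q=\infty$ [3] and with $q=2$ [4], [5].

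Fu and Ma [1] formulated the problem for general $(p,q)$ and analyzed $q=\infty$. Their bound for the constrained formulation does not involve $L$, and at small noise it suppresses the rows outside $\Lambda$ more strongly when $p<1$. Gillis and Luce [7] showed that the convex $l_\infty/l_1$ model is equivalent to the trace model of [6], which transfers further guarantees to it. A smoothed $l_\infty/l_1$ model was analyzed in [8], and algorithms for other nonconvex penalties were developed in [9]. These works leave open whether nonconvexity can be combined with a finite $q$, as in the $l_2/l_{1/2}$ quasi-norm.

Regular MMV suggests that it can. There, uniform recovery by $l_2/l_p$ minimization is governed by the single-vector null space property [10], which does not involve the number of measurement vectors and becomes weaker as $p$ decreases. The closest earlier negative result that we know is due to Wang, Xu, and Tang [11]. They showed that $l_1$ can outperform $l_p$ minimization for a single vector with prescribed support and signs.

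In this letter, we show that for $p<1<q<\infty$ the number of samples itself limits SD-MMV, even without noise. We find the exponential rate of this limit in the worst case. For Dirichlet coefficients and growing $N$, we find its exact asymptotic value, and we show that the limit appears precisely when the distribution is more concentrated than the uniform one.

## II. SD-MMV With a General Mixed Norm

Let $\mathbf X=\mathbf A\mathbf S+\mathbf V$, where $\mathbf S=[\mathbf s_1,\dots,\mathbf s_L]$ is as in (1) and (A1), and $\|\mathbf v_\ell\|_2\le\epsilon$ for all $\ell$. We label the samples so that $\Lambda=\{1,\dots,N\}$. Subscripts denote columns and superscripts denote rows. The formulation of [1] is

$$\begin{aligned}\min_{\mathbf C\in\mathbb R^{L\times L}}\quad&\|\mathbf C\|_{q,p}^p=\sum_{\ell=1}^L\|\mathbf c^\ell\|_q^p\\ \text{s.t.}\quad&\|\mathbf x_j-\mathbf X\mathbf c_j\|_2\le\lambda,\quad j=1,\dots,L,\\&\mathbf C\ge\mathbf 0,\quad\mathbf 1^T\mathbf C=\mathbf 1^T.\end{aligned}\tag{2}$$

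The desired solution is $\mathbf C^\star=[\mathbf S^T,\mathbf 0]^T$, which is feasible when $\lambda\ge2\epsilon$. Let $\mathbf A_{-n}$ be $\mathbf A$ without its $n$th column, and define

$$\alpha(\mathbf A)=\min_n\operatorname{dist}(\mathbf a_n,\operatorname{conv}\mathbf A_{-n}),\qquad \gamma(\mathbf A)=\min_n\operatorname{dist}(\mathbf a_n,\operatorname{aff}\mathbf A_{-n}),$$

and $d(\mathbf S)=\max_{n,\,\ell\notin\Lambda}s_{n,\ell}$. Throughout, we assume $d(\mathbf S)<1$ and $\gamma(\mathbf A)>0$. The latter means that the $\mathbf a_n$ are affinely independent, and it implies $\alpha(\mathbf A)>0$.

In the noiseless case $\epsilon=\lambda=0$, we say that Problem (2) *succeeds* if $\mathbf C^\star$ is its unique optimal solution. We say that it *fails* if every optimal solution has a row outside $\Lambda$ whose $l_q$ norm strictly exceeds that of every row in $\Lambda$. Failure thus means that both the row support and the top-ranked row are wrong. It does not rule out identifying $\Lambda$ by other means.

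By affine independence, the noiseless constraints reduce to $\mathbf C\ge\mathbf 0$ and $\mathbf S\mathbf C=\mathbf S$, that is,

$$\mathbf s^n=\mathbf c^n+\sum_{\ell\notin\Lambda}s_{n,\ell}\,\mathbf c^\ell,\qquad n\in\Lambda. \tag{3}$$

The triangle inequality gives $\|\mathbf S\|_{q,1}\le\|\mathbf C\|_{q,1}$, so $\mathbf C^\star$ is optimal for $p=1$ at every $L$ (cf. [3], [4]). The failures below are therefore caused by nonconvexity.

## III. Main Results

For $0<p<1$, let

$$\tau=p^{-1/(1-p)},$$

and note that $\tau>e$. We first extend the guarantee of [1, Theorem 1] to finite $q$.

**Theorem 1:** *Let $0<p<1$, $1<q\le\infty$, and $\lambda\ge2\epsilon$. Put $R=L^{1/q}$ and $c=\frac{\lambda+2\epsilon}{(1-d(\mathbf S))\alpha(\mathbf A)}$, and assume that*

$$R<(1-c)(1+\tau).$$

*Then $\kappa=p\,(R/(1-c)-1)^{1-p}<1$, and every optimal solution of Problem (2) satisfies $\|\mathbf c^n\|_q\ge1-c$ for $n\in\Lambda$ and*

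$$\sum_{\ell\notin\Lambda}\|\mathbf c^\ell\|_q^p\le\frac{pNR\,(\lambda+2\epsilon)}{(1-\kappa)(1-c)^{1-p}\,\gamma(\mathbf A)}.$$

*In particular, the noiseless problem succeeds if $L<(1+\tau)^q$.*

For $q=\infty$ we have $R=1$, and $L$ is unrestricted. At small noise, the bound then has the form of that in [1], with $\gamma(\mathbf A)$ in place of $(1-d(\mathbf S))\alpha(\mathbf A)$. For finite $q$, the restriction on $L$ is essentially necessary.

**Theorem 2:** *For every $0<p<1$ there is a constant $b=b(p)$ with the following property. Let $1<q<\infty$, and suppose that either*

*(i) $L\ge(2q)^b(1+\tau)^q$, or*

*(ii) $p\le1/2$ and $L\ge9^q(1+\tau)^q$.*

*Then, for some $N$, there is a noiseless instance with $L$ samples, $\mathbf A=\mathbf I_N$, and $d(\mathbf S)\le1/2$ on which Problem (2) fails.*

Let $L_{\max}(p,q)$ be the largest sample size up to which the noiseless problem succeeds on all instances, of any rank. The two theorems give

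$$\lim_{q\to\infty}L_{\max}(p,q)^{1/q}=1+p^{-1/(1-p)}.$$

Hence, for fixed $p$, the exponent $q=\infty$ of [1] can be lowered to $(1+o(1))\ln L/\ln(1+\tau)$ and no further. For fixed $q$ and $p\to0$, the theorems give $L_{\max}=\Theta(p^{-q})$.

The instances in Theorem 2 are adversarial. We next show that failure also occurs in a standard random model.

(A2) The $K=L-N$ columns of $\mathbf S$ outside $\Lambda$ are independent and Dirichlet$(\beta,\dots,\beta)$ distributed.

To state the threshold, define

$$a=\frac{\Gamma(2\beta)}{\Gamma(\beta)\Gamma(\beta+1)},\qquad m=\frac{\Gamma(\beta+q-1)}{\Gamma(\beta)\beta^{q-1}},$$

$$\mu_r(h)=\int_0^h rt^{r-1}e^{-at^\beta}dt,\qquad \phi(h)=\frac{\mu_1(h)}{\mu_q(h)^{p/q}},\qquad\Phi=\sup_{h>0}\phi(h).$$

Here $\mu_r(h)=\mathbb E\min(W,h)^r$ for a variable $W$ with $\Pr(W>t)=e^{-at^\beta}$. Jensen's inequality gives $0<\Phi\le(\mathbb EW)^{1-p}$.

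**Theorem 3:** *Fix $0<p<1<q<\infty$, $\beta>0$, and $0<\eta<1$. Consider the noiseless problem under (A2), where $N\to\infty$ and $K=K(N)\ge1$ is any sequence. The following statements hold with probability tending to one.*

*(a) If $\beta\le1$, Problem (2) succeeds.*

*(b) If $\beta>1$, Problem (2) succeeds when $K\le(1-\eta)K^\star$ and fails when $K\ge(1+\eta)K^\star$, where*

$$K^\star=\left(\frac{N^{\,q-1+(1-p)/\beta}}{p\,m\,\Phi}\right)^{q/(q-p)}.$$

The critical value $\beta=1$ does not depend on $p$ or $q$. It corresponds to the uniform distribution on the simplex, a common choice in simulations [1], [9]. For every larger $\beta$ and large $N$, adding noiseless samples turns success into failure.

The reason is that a sample $\ell\notin\Lambda$ can carry a weight of at most $\min_n s_{n,j}/s_{n,\ell}$ in the representation of sample $j$. This weight is typically of order $N^{-1/\beta}$, whereas a pure sample carries a weight of order $N^{-1}$. A concave penalty favors heavy rows, and a wrong row can be much heavier than the correct ones exactly when $\beta>1$.

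## IV. Proof of the Theorems

### A. Proof of Theorem 1

Let $\mathbf C$ be optimal. The inequality $\kappa<1$ follows from $R/(1-c)-1<\tau$ and $p\tau^{1-p}=1$.

*Step 1):* By [1, Eq. (15)], which adapts a lemma of [6], every feasible point of (2) has $c_{n,n}\ge1-c$ for $n\in\Lambda$. This proves the first assertion.

Next, fix $j$ and let $\boldsymbol\theta=\mathbf s_j-\mathbf S\mathbf c_j$. Then $\mathbf 1^T\boldsymbol\theta=0$ and $\|\mathbf A\boldsymbol\theta\|_2\le\lambda+2\epsilon$. If $\theta_n\ne0$, then $\mathbf A\boldsymbol\theta/\theta_n$ is the difference between $\mathbf a_n$ and a point of $\operatorname{aff}\mathbf A_{-n}$. Hence

$$|s_{n,j}-(\mathbf S\mathbf C)_{n,j}|\le\delta:=(\lambda+2\epsilon)/\gamma(\mathbf A). \tag{4}$$

*Step 2):* We remove the rows outside $\Lambda$ one at a time. Take $\ell\notin\Lambda$ and let $t=\|\mathbf c^\ell\|_q$. Add $s_{n,\ell}\mathbf c^\ell$ to each row $n\in\Lambda$, and set row $\ell$ to zero. The matrix remains nonnegative with unit column sums, and the rows in $\Lambda$ do not decrease.

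The norm of row $n$ grows by at most $s_{n,\ell}t$. Moreover, $\mathbf c^n+\mathbf c^\ell$ has entries in $[0,1]$, so its norm is at most $R$. By convexity,

$$\|\mathbf c^n+s_{n,\ell}\mathbf c^\ell\|_q\le(1-s_{n,\ell})\|\mathbf c^n\|_q+s_{n,\ell}R.$$

The growth is therefore at most

$$s_{n,\ell}\min\{t,R-1+c\}\le s_{n,\ell}\,t^p(R-1+c)^{1-p}.$$

The function $x^p$ has slope at most $p(1-c)^{p-1}$ on $[1-c,\infty)$. Summing over $n$, the cost of the rows in $\Lambda$ rises by at most $\kappa t^p$, while the cost $t^p$ of row $\ell$ disappears. After all removals, the remaining rows are those of $\mathbf S\mathbf C$. Thus

$$(1-\kappa)\sum_{\ell\notin\Lambda}\|\mathbf c^\ell\|_q^p\le\|\mathbf C\|_{q,p}^p-\|\mathbf S\mathbf C\|_{q,p}^p. \tag{5}$$

*Step 3):* Since $\mathbf C^\star$ is feasible, $\|\mathbf C\|_{q,p}^p\le\|\mathbf S\|_{q,p}^p$. By (4), corresponding rows of $\mathbf S$ and $\mathbf S\mathbf C$ differ in norm by at most $R\delta$, and all these norms are at least $1-c$. The right side of (5) is thus at most $pN(1-c)^{p-1}R\delta$, which is the stated bound. In the noiseless case the rows outside $\Lambda$ vanish, and (3) gives $\mathbf C=\mathbf C^\star$. ∎

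### B. Proof of Theorem 2

*Step 1):* Suppose that all rows of $\mathbf S$ have the same $l_q$ norm $\rho$. If no row of a feasible $\mathbf C$ has norm above $\rho$, then (3) gives

$$\|\mathbf C\|_{q,p}^p\ge\rho^{p-1}\|\mathbf C\|_{q,1}\ge\rho^{p-1}\|\mathbf S\|_{q,1}=N\rho^p.$$

Also by (3), rows in $\Lambda$ always have norm at most $\rho$. To prove failure, it therefore suffices to find one feasible point of cost below $N\rho^p$. Both constructions below have equal row norms by symmetry. We write $\mathbf z=\mathbf 1/N$.

*Step 2):* Let $\mathbf S$ consist of $\mathbf I_N$ and $K$ copies of $\mathbf z$. Represent each pure sample by itself and every copy of $\mathbf z$ by the first copy. The cost is $N+K^{p/q}$, whereas $N\rho^p>N^{1-p}K^{p/q}$. So the problem fails if

$$K^{1/q}\ge N(1-N^{p-1})^{-1/p}. \tag{6}$$

For $p\le1/2$, take $N=\lceil(1+1/p)^{1/(1-p)}\rceil\le\frac94(1+\tau)$. The right side of (6) is at most $N(1+p)^{1/p}\le3N$. Under (ii), $L\ge(4N)^q\ge(3N)^q+N$, so $K=L-N$ satisfies (6).

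*Step 3):* We now prove (i) for large $q$, with implied constants depending on $p$. Let $N=\lceil q\rceil$ and $u=q^{1/q}$. Write $L=N+NJ+r$ with integers $J$ and $1\le r\le N$, and put $t=J^{1/q}-u$. We verify below that $t>2u$.

Let $\mathbf S$ consist of $\mathbf I_N$, $r$ copies of $\mathbf z$, and, for each $n$, $J$ copies of

$$\frac{u}{u+t}\,\mathbf e_n+\frac{t}{u+t}\,\mathbf z.$$

Represent these last samples with the displayed weights, using the first copy of $\mathbf z$. Represent the other samples as in Step 2. With $\psi(x)=(1+x^q)^{p/q}$, the cost is

$$N\psi(u)+(r+Nt^q)^{p/q}\le N\psi(u)+(2N)^{p/q}t^p.$$

On the other hand, $\rho^p\ge\psi(u+t/N)$, and $\psi'(x)\ge px^{p-1}/(1+1/q)$ for $x\ge u$. Hence

$$N\rho^p-N\psi(u)\ge\frac{p\,t\,(u+t/N)^{p-1}}{1+1/q}.$$

Comparing the last two displays, the problem fails if

$$t>\tau D\,(u+t/N),\qquad D=\big[(1+1/q)(2N)^{p/q}\big]^{1/(1-p)}. \tag{7}$$

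Both $u$ and $D$ are $1+O(\ln q/q)$. Choose $q_0(p)\ge6$ so that $\tau D<N/2$ for $q\ge q_0$. Then (7) is equivalent to

$$t>t_0:=\frac{\tau Du}{1-\tau D/N}=\tau+O(\ln q/q),$$

that is, to $J>(u+t_0)^q=(1+\tau)^qe^{O(\ln q)}$. Since $J\ge L/N-2$, this follows from (i) when $b$ is large enough. It also gives $t>\tau u>2u$, and hence $d(\mathbf S)\le1/3+1/N\le1/2$.

For $q<q_0$, use Step 2 with $N=2$. The sample size required by (6) is then bounded in terms of $p$, so enlarging $b$ completes the proof. ∎

### C. Proof of Theorem 3

Implied constants may depend on $p,q,\beta,\eta$ and on a moment order $r$, but not on $N$ or $K$. We abbreviate "with probability tending to one" as w.h.p. For $j\notin\Lambda$, write $\mathbf s_j=\mathbf g_j/T_j$, where the $g_{n,j}$ are independent copies of a Gamma$(\beta,1)$ variable $g$ and $T_j=\sum_ng_{n,j}$. Since $\mathbf s_j$ and $T_j$ are independent, every nonnegative $f$ that is homogeneous of degree $r>0$ satisfies

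$$\mathbb Ef(\mathbf s_j)=\mathbb Ef(\mathbf g_j)/\mathbb ET_j^r,\qquad \mathbb ET_j^r\sim(N\beta)^r. \tag{8}$$

The Marcinkiewicz–Zygmund [12] and Markov inequalities give, for i.i.d. $Y_1,\dots,Y_k$ and $r\ge2$,

$$\Pr\Big(\Big|\sum_i(Y_i-\mathbb EY_i)\Big|>x\Big)=O\big(k^{r/2}x^{-r}\,\mathbb E|Y_1|^r\big). \tag{9}$$

Finally, by (3), every feasible $\mathbf C$ satisfies

$$\mathbf c^n\le\mathbf s^n\ \ (n\in\Lambda),\qquad c_{\ell,j}\le w_{\ell,j}:=\min_n\frac{s_{n,j}}{s_{n,\ell}}\ \ (\ell\notin\Lambda). \tag{10}$$

We have $w_{\ell,\ell}=1$, and $w_{\ell,j}=0$ for $j\in\Lambda$. In particular, $c_{n,n}=1$ for $n\in\Lambda$.

*Step 1) Concentration:* Put

$$\rho_n=\|\mathbf s^n\|_q,\qquad\rho^q=1+K\,\mathbb Es_{1,N+1}^q,\qquad Q=K+N^q,\qquad\xi=Q^{-1/3}.$$

By (8), $\rho^q$ is of order $QN^{-q}$. Thus (9) implies the following fact.

(F) A sum of at most $K$ i.i.d. terms with $\mathbb E|Y|^r=O(N^{-qr})$ deviates from its mean by more than $\xi\rho^q$ with probability $O(Q^{-r/6})$.

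With $r=18$, we can take a union bound over $O(Q^2)$ such sums. Let $q'=q/(q-1)$ and $\mathbf u^n=(\mathbf s^n/\rho)^{q-1}$, where the power is taken entrywise. We claim that, for some constant $\zeta>0$, w.h.p.

$$|\rho_n-\rho|\le\xi\rho,\qquad\|\mathbf u^n+\mathbf u^{n'}\|_{q'}\le2(1-\zeta),\qquad s_{n,\ell}\le1-\sqrt\xi \tag{11}$$

for all distinct $n,n'\in\Lambda$ and all $\ell\notin\Lambda$.

The first bound follows directly from (F). For the second, (8) shows that the mean of $\|\mathbf u^n+\mathbf u^{n'}\|_{q'}^{q'}$ is a convex combination of $2$ and

$$B=\mathbb E\big(g_{1,j}^{q-1}+g_{2,j}^{q-1}\big)^{q'}/\,\mathbb Eg^q.$$

Both numbers are below $2^{q'}$, the latter by strict convexity of $x^{q'}$. Now apply (F). For the third, $1-s_{n,\ell}$ has the Beta$((N-1)\beta,\beta)$ distribution, so $\mathbb E(1-s_{n,\ell})^{-18}\to1$. By Markov's inequality, each of the $NK\le Q^2$ bounds is violated with probability $O(Q^{-3})$.

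*Step 2) A competitor needs a dominant wrong row:* Assume (11), and let $\mathbf C$ be feasible. Since $\|\mathbf c^n\|_q\le\rho_n$, Hölder's inequality gives

$$\|\mathbf c^n\|_q^p\ge\rho_n^{p-1}\|\mathbf c^n\|_q\ge\rho_n^{p-q}\sum_js_{n,j}^{q-1}c_{n,j}.$$

Substitute (3), sum over $n$, and apply Hölder's inequality again. With $t_\ell=\|\mathbf c^\ell\|_q$, we obtain

$$\|\mathbf C\|_{q,p}^p-\|\mathbf S\|_{q,p}^p\ge\sum_{\ell\notin\Lambda}\Big[t_\ell^p-(1-\xi)^{p-q}\rho^{p-1}t_\ell\Big\|\sum_ns_{n,\ell}\mathbf u^n\Big\|_{q'}\Big]. \tag{12}$$

Write $\sum_ns_{n,\ell}\mathbf u^n=\sum_{n,n'}s_{n,\ell}s_{n',\ell}(\mathbf u^n+\mathbf u^{n'})/2$. The terms with $n\ne n'$ have total weight $1-\|\mathbf s_\ell\|_2^2\ge\sqrt\xi$, and $\|\mathbf u^n\|_{q'}\le(1+\xi)^{q-1}$. So the norm in (12) is at most $1-\zeta\sqrt\xi+O(\xi)$.

If $0<t_\ell\le(1+\xi)\rho$, the bracket in (12) is therefore at least $t_\ell^p(\zeta\sqrt\xi-O(\xi))$, which is positive for large $N$. A feasible $\mathbf C\ne\mathbf C^\star$ has some $t_\ell>0$. We conclude that, w.h.p., the following holds.

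(D) Every feasible $\mathbf C\ne\mathbf C^\star$ costing no more than $\mathbf C^\star$ has a row outside $\Lambda$ of norm greater than $(1+\xi)\rho$, and hence greater than the norm of every row in $\Lambda$.

*Step 3) Success for $\beta\le1$:* Let $H(x)=-\ln\Pr(g>x)$. We use the classical fact that this distribution has a nonincreasing hazard rate when $\beta\le1$ [13]. Indeed,

$$1/H'(x)=\int_0^\infty(1+v/x)^{\beta-1}e^{-v}dv$$

is nondecreasing in $x$. Thus $H$ is concave with $H(0)=0$, and $\sum_nH(z_nt)\ge H(t)$ for every positive probability vector $\mathbf z$. Equivalently,

$$\Pr\big(\min_ng_{n,j}/z_n>t\big)\le\Pr(g>t).$$

By (8), $\mathbb E[w_{\ell,j}^r\mid\mathbf s_\ell]\le\mathbb Es_{1,j}^r$ for all $r>0$ and distinct $j,\ell\notin\Lambda$. Given $\mathbf s_\ell$, these $w_{\ell,j}$ are i.i.d., and $\|\mathbf w^\ell\|_q^q$ has mean at most $\rho^q$. By (F), w.h.p. $\|\mathbf w^\ell\|_q\le(1+\xi)\rho$ for all $\ell\notin\Lambda$. Together with (10) and (D), this proves (a).

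*Step 4) The weights for $\beta>1$:* Now $K^\star$ is a constant multiple of a power of $N$, with exponent in $(0,q)$. Call $\mathbf g_\ell$ *regular* if $\max_ng_{n,\ell}\le N^{1/(2\beta)}$ and

$$\Big|\frac1N\sum_nf(g_{n,\ell})-\mathbb Ef(g)\Big|\le N^{-1/3}\quad\text{for } f(x)=x,\ x^\beta,\ x^q,\ \mathbb 1_{\{x\ge1\}}.$$

By (9) and Markov's inequality, a column is irregular with probability $O(N^{-r})$ for every $r$. For distinct $j,\ell\notin\Lambda$, define

$$W_{\ell,j}=N^{1/\beta}\min_n\frac{g_{n,j}}{g_{n,\ell}},\qquad\text{so that}\qquad w_{\ell,j}=\frac{T_\ell}{T_j}N^{-1/\beta}W_{\ell,j}.$$

Since $H(x)\sim x^\beta/\Gamma(\beta+1)$ as $x\to0$ and $\mathbb Eg^\beta=\Gamma(2\beta)/\Gamma(\beta)$, we have, for each $t>0$,

$$\Pr(W_{\ell,j}>t\mid\mathbf g_\ell)=\exp\Big(-\sum_nH(tN^{-1/\beta}g_{n,\ell})\Big)\to e^{-at^\beta}, \tag{13}$$

uniformly over regular $\mathbf g_\ell$.

Also, $H(x)\sim x$ as $x\to\infty$, so $H(x)\ge a_0\min(x^\beta,x)$ for some $a_0>0$. A positive fraction of the entries of a regular column are at least one. The probability in (13) is therefore at most $e^{-a_1t}$ for $t\ge1$ and large $N$, with $a_1>0$ fixed. Hence each conditional moment of $W_{\ell,j}$ is uniformly bounded. By dominated convergence,

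$$\mathbb E[\min(W_{\ell,j},h)^r\mid\mathbf g_\ell]\to\mu_r(h) \tag{14}$$

uniformly over regular $\mathbf g_\ell$, for each $h\in(0,\infty]$ and $r\in\{1,q\}$.

*Step 5) Success below $K^\star$:* Let $\pi_{\ell,j}=\sum_ns_{n,\ell}s_{n,j}^{q-1}$. For feasible $\mathbf C$, we have $1\le\|\mathbf c^n\|_q\le\rho_n$, so

$$\rho_n^p-\|\mathbf c^n\|_q^p\le\frac pq\sum_j(s_{n,j}^q-c_{n,j}^q)\le p\sum_js_{n,j}^{q-1}(s_{n,j}-c_{n,j}).$$

Summing over $n$ and using (3), we see that the problem succeeds if

$$p\sum_j\pi_{\ell,j}y_j<\|\mathbf y\|_q^p\quad\text{for all }\ell\notin\Lambda\text{ and all nonzero }\mathbf y\text{ with }\mathbf 0\le\mathbf y\le\mathbf w^\ell. \tag{15}$$

This condition is preserved when samples outside $\Lambda$ are deleted. We may therefore assume $K=\lfloor(1-\eta)K^\star\rfloor$.

Then $K$ is polynomial in $N$, so w.h.p. all columns are regular. Apply (9) to $\sum_ng_{n,\ell}g_{n,j}^{q-1}$ and take a union bound over pairs. W.h.p., uniformly over distinct $j,\ell\notin\Lambda$,

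$$\pi_{\ell,j}=(m+o(1))N^{1-q},\quad\pi_{\ell,\ell}=O(N^{1-q}),\quad w_{\ell,j}=(1+o(1))N^{-1/\beta}W_{\ell,j}. \tag{16}$$

Let $\hat\mu_r^\ell(h)$ be the average of $\min(W_{\ell,j},h)^r$ over $j\notin\Lambda\cup\{\ell\}$. By (9), (14), and a union bound, $\max_\ell|\hat\mu_r^\ell(h)-\mu_r(h)|\to0$ in probability for each fixed $h\in(0,\infty]$ and $r\in\{1,q\}$. It follows that, w.h.p.,

$$\max_\ell\,\sup_{h>0}\,\frac{\hat\mu_1^\ell(h)}{\hat\mu_q^\ell(h)^{p/q}}\le\Phi+o(1). \tag{17}$$

To see this, fix $\nu>0$. By continuity, there is a finite grid $0<h_1<\dots<h_I=\infty$ with $h_1^{1-p}\le\Phi$ and $\mu_1(h_{i+1})/\mu_q(h_i)^{p/q}\le\Phi+\nu$ for all $i<I$. Monotonicity in $h$ controls the ratio in (17) for $h\ge h_1$. For $h<h_1$, Jensen's inequality bounds it by $h_1^{1-p}$.

Among vectors with $0\le x_j\le W_{\ell,j}$ and a prescribed positive sum, the $l_q$ norm is minimized by $x_j^*=\min(W_{\ell,j},h)$, where $h$ is chosen to match the sum. This follows by summing the inequalities $x_j^q-(x_j^*)^q\ge qh^{q-1}(x_j-x_j^*)$. Hence (16) and (17) give, for every $\mathbf y$ in (15),

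$$\sum_{j\ne\ell}y_j\le(\Phi+o(1))\,K^{1-p/q}N^{-(1-p)/\beta}\,\|\mathbf y\|_q^p.$$

Moreover, $y_\ell\le1$ implies $y_\ell\le\|\mathbf y\|_q^p$. By (16) and the definition of $K^\star$,

$$p\sum_j\pi_{\ell,j}y_j\le\big[(K/K^\star)^{1-p/q}+o(1)\big]\|\mathbf y\|_q^p,$$

which proves (15).

*Step 6) Failure above $K^\star$:* Let $K\ge(1+\eta)K^\star$. Fix a finite $h$ such that $(1+\eta)^{1-p/q}\phi(h)>\Phi$. Take $\ell=N+1$ and condition on $\mathbf g_\ell$, which is regular w.h.p. Set

$$y_j=\min(w_{\ell,j},hN^{-1/\beta})\ \text{ for } j>\ell,\qquad y_j=0\ \text{ for } j\le\ell.$$

Define $\mathbf c^\ell=\mathbf y$ and $\mathbf c^n=\mathbf s^n-s_{n,\ell}\mathbf y$ for $n\in\Lambda$, with all other rows zero. By (3) and the definition of $w_{\ell,j}$, this $\mathbf C$ is feasible. For $j>\ell$, put

$$m_j=\min\Big\{m,\ N^{q-1}\sum_ns_{n,\ell}\,c_{n,j}^{q-1}\Big\}.$$

We claim that $m_j\to m$ in probability. Regularity gives $\max_ns_{n,\ell}y_j=o(1/N)$, and $T_j/(N\beta)\to1$ in probability. So, for each fixed $\nu>0$, w.h.p. $c_{n,j}\ge(g_{n,j}-\nu)_+/T_j$ for all $n$. Since $\sum_ns_{n,\ell}^2\to0$, Chebyshev's inequality gives

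$$\sum_ns_{n,\ell}(g_{n,j}-\nu)_+^{q-1}\to\mathbb E(g-\nu)_+^{q-1}$$

in probability. Letting $\nu\downarrow0$ proves the claim, because $m=\mathbb E(g/\beta)^{q-1}$.

The pairs $(N^{1/\beta}y_j,m_j)$ are conditionally i.i.d. and uniformly bounded. By (13), $N^{1/\beta}y_j$ converges in distribution to $\min(W,h)$. Since $K\to\infty$, Chebyshev's inequality yields, w.h.p.,

$$\sum_{j>\ell}y_jm_j=(1+o(1))KN^{-1/\beta}m\,\mu_1(h),\qquad\|\mathbf y\|_q^q=(1+o(1))KN^{-q/\beta}\mu_q(h).$$

By concavity of $x^{p/q}$, convexity of $x^q$, and (11), the cost saved on the rows in $\Lambda$ is

$$\begin{aligned}\sum_n\big(\rho_n^p-\|\mathbf c^n\|_q^p\big)&\ge p\sum_n\rho_n^{p-q}\sum_jc_{n,j}^{q-1}s_{n,\ell}\,y_j\\&\ge(1-o(1))\,p\,\rho^{p-q}N^{1-q}\sum_{j>\ell}y_jm_j.\end{aligned}$$

The ratio of this saving to the added cost $\|\mathbf y\|_q^p$ is thus at least

$$(1-o(1))\Big(\frac{K}{\rho^qK^\star}\Big)^{1-p/q}\frac{\phi(h)}{\Phi}. \tag{18}$$

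Since $K^\star=o(N^q)$, we have $K/\rho^q=(1/K+\mathbb Es_{1,N+1}^q)^{-1}\ge(1+\eta-o(1))K^\star$. So (18) exceeds one for large $N$, and $\mathbf C^\star$ is not optimal. By (D), the problem fails. ∎

## V. Numerical Examples

We evaluate the above formulas at $p=1/2$, where $\tau=4$. Theorem 1 guarantees noiseless success for $L<5^q$, so $q=9$ suffices for a million samples.

For $q=2$, the guarantee covers $L\le24$, and failure already occurs at $L=260$. Take $N=4$ and $256$ copies of the centroid. Then $\mathbf C^\star$ costs $4\cdot17^{1/4}\approx8.12$, while the five-row point from the proof of Theorem 2 costs $8$.

Such failures persist for all sufficiently small $\lambda\ge2\epsilon$. Indeed, every point feasible for the noiseless problem remains feasible, so every limit of optimal solutions as $\lambda\to0$ is optimal for the noiseless problem. The strict dominance of a wrong row then carries over by compactness.

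In the random model with $q=2$ and $\beta=2$, we have $a=3$, $m=1$, and $\Phi\approx0.673$, which gives $K^\star\approx4.3\,N^{5/3}$. This value is asymptotic. The term $K^\star\mathbb Es_{1,N+1}^2$ neglected after (18) decays only as $N^{-1/3}$, so the formula should not be used at small rank.

## VI. Conclusion

For $0<p<1$, the sample-size-independent guarantee of Fu and Ma does not extend to any fixed $1<q<\infty$. In the worst case, the inner exponent must grow at least as $(1+o(1))\ln L/\ln(1+p^{-1/(1-p)})$, and this growth suffices for affinely independent bases at small noise. For noiseless symmetric Dirichlet data of growing rank, the uniform distribution is the exact boundary beyond which additional samples destroy recovery.

## References

[1] X. Fu and W.-K. Ma, "Robustness analysis of structured matrix factorization via self-dictionary mixed-norm optimization," *IEEE Signal Process. Lett.*, vol. 23, no. 1, pp. 60–64, 2016.

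[2] W.-K. Ma *et al.*, "A signal processing perspective on hyperspectral unmixing," *IEEE Signal Process. Mag.*, vol. 31, no. 1, pp. 67–81, 2014.

[3] E. Esser, M. Möller, S. Osher, G. Sapiro, and J. Xin, "A convex model for nonnegative matrix factorization and dimensionality reduction on physical space," *IEEE Trans. Image Process.*, vol. 21, no. 7, pp. 3239–3252, 2012.

[4] E. Elhamifar, G. Sapiro, and R. Vidal, "See all by looking at a few: Sparse modeling for finding representative objects," in *Proc. IEEE CVPR*, 2012, pp. 1600–1607.

[5] R. Ammanouil, A. Ferrari, C. Richard, and D. Mary, "Blind and fully constrained unmixing of hyperspectral images," *IEEE Trans. Image Process.*, vol. 23, no. 12, pp. 5510–5518, 2014.

[6] N. Gillis and R. Luce, "Robust near-separable nonnegative matrix factorization using linear optimization," *J. Mach. Learn. Res.*, vol. 15, pp. 1249–1280, 2014.

[7] N. Gillis and R. Luce, "A fast gradient method for nonnegative sparse regression with self dictionary," *IEEE Trans. Image Process.*, vol. 27, no. 1, 2018, arXiv:1610.01349.

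[8] T. Nguyen, X. Fu, and R. Wu, "Memory-efficient convex optimization for self-dictionary separable nonnegative matrix factorization: A Frank–Wolfe approach," *IEEE Trans. Signal Process.*, vol. 70, 2022, arXiv:2109.11135.

[9] M. McCarver and J. Qin, "Separable nonnegative matrix factorization using powered ratio-of-norms regularization," arXiv:2608.28799, 2026.

[10] M.-J. Lai and Y. Liu, "The null space property for sparse recovery from multiple measurement vectors," *Appl. Comput. Harmon. Anal.*, vol. 30, no. 3, 2011.

[11] M. Wang, W. Xu, and A. Tang, "On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$," *IEEE Trans. Inf. Theory*, vol. 57, no. 11, 2011, arXiv:1011.5936.

[12] Y. S. Chow and H. Teicher, *Probability Theory: Independence, Interchangeability, Martingales*, 3rd ed. Springer, 1997.

[13] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.
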